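\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Singular matrices and typical real sections]{Volumes of sets of singular matrices and the square root law for typical real sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the real, or real symmetric, $n\times n$ matrices of Frobenius norm one and corank $\mu$, and let $c$ be the codimension of this set. Its normalized volume $v$ is the mean of the number $\cR$ of real matrices of corank $\mu$, up to scale, in a random linear space of dimension $c+1$. Lerario showed that $v\asymp n^{c/2}$ for fixed $\mu$, with $n-\mu$ odd in the symmetric case.

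We prove that this law governs $\cR$ itself: for every fixed $\mu$, in both cases, $\cR/n^{c/2}$ converges in $L^2$ to an explicit positive constant. For matrices without symmetry and fixed $\mu\geq2$ we find the exact order of the fluctuations:
$$\Var\cR\asymp n^2\log n\quad(\mu=2),\qquad \Var\cR\asymp n^{\mu^2-2}\quad(\mu\geq 3).$$
We also evaluate the symmetric volume for both parities of $n-\mu$, and show that for all $1\le\mu<n$ the number $v$ is within a factor $C^\mu$ of the square root of the complex degree.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies the volume of the set of real matrices of given corank, together with the counting problem of which this volume is the average.

Let $V$ be either $\mathcal M(n,\RR)$ (the \emph{square case}) or $\Sym(n,\RR)$ (the \emph{symmetric case}), with the Frobenius scalar product, and let $N=\dim V$. For $1\le \mu<n$ let $Z\subset V$ be the cone of matrices of corank exactly $\mu$, that is, of rank $r=n-\mu$. Its codimension is $c=\mu^2$ in the square case and $c=\mu(\mu+1)/2$ in the symmetric case. Writing $|\cdot|$ for the intrinsic volume, set
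$$v=\frac{|Z\cap S^{N-1}|}{|S^{N-c-1}|}.$$
Lerario \cite{L} expressed $v$ through Gamma functions and a $\mu$-dimensional integral, and deduced that $v\asymp n^{c/2}$ for fixed $\mu$. In the symmetric case his explicit formula, and his proof of the asymptotics, require $r$ to be odd.

To see what this means geometrically, take independent standard Gaussian vectors $A_0,\dots,A_c$ in $V$ and let
$$\cR=\#\{[x]\in\RP^c\ :\ x_0A_0+\dots+x_cA_c\in Z\}.$$
Integral geometry gives $\EE\cR=v$. The number of complex solutions is the degree $\deg Z$ of the corresponding complex variety, which has order $n^{c}$. So the result of \cite{L} is a square root law \emph{on average}. Our main goal is to prove it for a typical section.

\subsection{The volumes}
We first complete the computation of the average.

\begin{thmA}[Volumes]
Let $1\le\mu<n$. In the square case and in the symmetric case, respectively,
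\begin{align}
v&=\prod_{j=1}^{\mu}\frac{\Gamma(\frac j2)\Gamma(\frac{n+j}2)}{\Gamma(\frac{r+j}2)\Gamma(\frac{\mu+j}2)},\label{vsq}\\
v&=\varrho\cdot\frac{2^{\mu/2}\Gamma(\frac{\mu+1}2)}{\sqrt\pi}\prod_{j=1}^{\mu}\frac{\Gamma(\frac j2)\Gamma(\frac r2+j)}{\Gamma(\frac{r+j}2)\Gamma(j+\frac12)}.\label{vsym}
\end{align}
Here $\varrho=1$ for $r$ odd, while for $r$ even
$$\varrho={}_2F_1\Big(-\frac\mu2,\frac{\mu+1}2;\frac{n+1}2;\frac12\Big)\frac{\Gamma(\frac{n+\mu+1}2)}{\Gamma(\frac{n+1}2)}\prod_{j=1}^\mu\frac{\Gamma(\frac{r-1}2+j)}{\Gamma(\frac r2+j)}.$$
In both cases $C^{-\mu}\le v/\sqrt{\deg Z}\le C^\mu$ with an absolute constant $C$. For fixed $\mu$ and $n\to\infty$ we have $v\sim\alpha_\mu (n/2)^{c/2}$, where respectively
$$\alpha_\mu=\prod_{j=1}^\mu\frac{\Gamma(\frac j2)}{\Gamma(\frac{\mu+j}2)}\qquad\text{and}\qquad
\alpha_\mu=\frac{2^{\mu/2}\Gamma(\frac{\mu+1}2)}{\sqrt\pi}\prod_{j=1}^\mu\frac{\Gamma(\frac j2)}{\Gamma(j+\frac12)}.$$
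\end{thmA}

This is the elementary part of the paper, and some of it is known. The case $\mu=1$ is in \cite{EKS,LL}, and the volume in the square case was computed by Beltr\'an \cite{Be}. Formula \eqref{vsym} rests on the factorization of the GOE determinant due to Bornemann and La Croix \cite{BL}. The expressions printed in \cite{L} equal $v/c$, because the tube lemma there uses $|S^{c-1}|\e^c$ in place of $|S^{c-1}|\e^c/c$. This does not affect the orders of growth.

\subsection{Typical sections}
The next two statements are our main results.

\begin{thmB}[The square root law for a typical section]
Fix $\mu\geq1$. In the square case and in the symmetric case, $\Var\cR=o(v^2)$ as $n\to\infty$. Hence
$$\frac{\cR}{(n/2)^{c/2}}\longrightarrow\alpha_\mu\quad\text{in $L^2$ and in probability.}$$
\end{thmB}

\begin{thmC}[Fluctuations in the square case]
Fix $\mu\geq 2$. In the square case, as $n\to\infty$,
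$$\Var\cR\asymp\begin{cases}n^2\log n&\text{if }\mu=2,\\ n^{\mu^2-2}&\text{if }\mu\geq3.\end{cases}$$
\end{thmC}

By the Borel--Cantelli lemma, in the setting of Theorem C the convergence in Theorem B is almost sure, for any coupling of the different sizes $n$. In the symmetric case we do not obtain a rate.

The closest earlier result is due to Forrester and Mays \cite{FM}. For the square case with $\mu=1$ they found a Pfaffian structure, and proved $\Var\cR\sim(2-\sqrt2)v$ and a local limit theorem. We know of no concentration result for $\mu\geq2$, or for symmetric matrices. For the number of real solutions of a Kostlan polynomial system the variance also has the order of the mean \cite{AADL,LP}. By Theorem C, determinantal equations of corank $\mu\geq 2$ behave differently: $\Var\cR/\EE\cR\to\infty$.

\begin{example}[Real nodes of a symmetroid]
In the symmetric case with $\mu=2$, the variable $\cR$ counts the real nodes of the surface $\det(x_0A_0+\dots+x_3A_3)=0$, which has $\binom{n+1}3$ complex nodes. With probability tending to one,
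$$\cR=(1+o(1))\frac{2\sqrt2}{3\sqrt\pi}\,n^{3/2}.$$
For quartics, \eqref{vsym} gives on average $7/2$ real nodes out of $10$. The mean for a different model, in which $A_0$ is the identity, was computed in \cite{BKL}.
\end{example}

\begin{example}[Square matrices of corank two]
Here $\EE\cR=\binom n2$ exactly, and the standard deviation has order $n\sqrt{\log n}$.
\end{example}

\subsection{Structure of the paper}
Theorem A is proved in Section \ref{sec:vol}. Section \ref{sec:pairs} reduces the variance to two questions about a pair of correlated Gaussian matrices: how the events of lying on $Z$ are correlated, and how much the two normal spaces overlap. Section \ref{sec:RMT} answers them. For square matrices we use that $Z$ is a minimal submanifold. For symmetric matrices it is not, and we use an averaging estimate together with loop equations. Theorems B and C are deduced in Section \ref{sec:asy}.

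\section{The computation of the volumes}\label{sec:vol}

We write $|X|$ for the Frobenius norm, $\|X\|_{\op}$ for the operator norm, and $\pi_K$ for the orthogonal projection onto a subspace $K\subset\RR^n$. Let $\gamma$ be the standard Gaussian measure on $V$ and $\varphi$ its density. Integration in polar coordinates shows that
$$d\nu=v^{-1}(2\pi)^{c/2}\varphi\,d\mathrm{vol}_Z$$
is a probability measure on $Z$. Let $D(X)$ be the product of the nonzero singular values of $X$.

\begin{lemma}\label{param}
Choose $K$ uniformly in the Grassmannian $G(\mu,n)$, and then $X$ standard Gaussian in $\{X\in V:XK=0\}$. The measure $\nu$ has density $D^\mu/\EE D^\mu$ with respect to the law of $X$. Moreover
$$v=\beta\,\EE D^\mu\prod_{j=1}^\mu\frac{\Gamma(\frac j2)}{\Gamma(\frac{r+j}2)},$$
where $\beta=2^{-\mu r/2}$ in the square case and $\beta=1$ in the symmetric case.
\end{lemma}

\begin{proof}
Parametrize $Z$ by the pairs $(K,X)$ with $\ker X=K$. Move $K$ in the direction $\Omega\in\mathrm{Hom}(K,K^\perp)$. The component of the velocity of $X$ orthogonal to the fibre is $-X\Omega$ in the square case, and $-X\Omega-(X\Omega)^T$ in the symmetric case. The Jacobian is therefore $D^\mu$, respectively $2^{\mu r/2}D^\mu$. The fibre has dimension $N-c-\mu r$, so the Gaussian normalization leaves a factor $(2\pi)^{-\mu r/2}$. Finally, $|G(\mu,n)|=\pi^{\mu r/2}\prod_{j\le\mu}\Gamma(\frac j2)/\Gamma(\frac{r+j}2)$.
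\end{proof}

Let $\chi_1,\chi_2,\dots$ be independent chi variables, indexed by their degrees of freedom. For the Gaussian matrix of Lemma \ref{param} we have, in law and in the two cases respectively,
\begin{equation}\label{chi}
D=\prod_{j=1}^r\chi_{\mu+j}\qquad\text{and}\qquad D=\eta\prod_{i=1}^{\lceil r/2\rceil-1}\frac{\chi_{2i+1}^2}2 .
\end{equation}
Here $\eta=\chi_1$ for $r$ odd and $\eta=\chi_1(\chi_1^2/4+\chi_r^2/2)^{1/2}$ for $r$ even. The first identity is Gram--Schmidt orthogonalization, and the second is \cite[Corollary 5.1]{BL}.

\begin{proof}[Proof of Theorem A]
Insert $\EE\chi_k^a=2^{a/2}\Gamma(\frac{k+a}2)/\Gamma(\frac k2)$ in \eqref{chi}, and use
$$\prod_{j=1}^r\frac{\Gamma(\frac{2\mu+j}2)}{\Gamma(\frac{\mu+j}2)}=\prod_{j=1}^\mu\frac{\Gamma(\frac{n+j}2)}{\Gamma(\frac{\mu+j}2)},\qquad
\prod_{i=1}^m\frac{\Gamma(i+\mu+\frac12)}{\Gamma(i+\frac12)}=\prod_{j=1}^\mu\frac{\Gamma(m+j+\frac12)}{\Gamma(j+\frac12)}.$$
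This gives \eqref{vsq}, and \eqref{vsym} for odd $r$. For even $r$, the weight $\chi_1^\mu$ turns $\chi_1$ into a chi variable with $\mu+1$ degrees of freedom. By the beta-gamma decomposition,
$$\EE\eta^\mu=\EE\chi_1^\mu\cdot\EE(\chi_{n+1}^2/2)^{\mu/2}\cdot\EE(1-t/2)^{\mu/2},\qquad t\sim\mathrm{Beta}\big(\tfrac{\mu+1}2,\tfrac r2\big).$$
By Euler's integral the last factor is the hypergeometric value in $\varrho$, and \eqref{vsym} follows. This factor lies in $[2^{-\mu/2},1]$ and tends to $1$ for fixed $\mu$. The asymptotics now follow from $\Gamma(z+a)/\Gamma(z)\sim z^a$.

The classical formulas for the degrees (see \cite{HT,L}) can be written as
$$\deg Z=\prod_{j=1}^\mu\frac{\Gamma(j)\Gamma(n+j)}{\Gamma(r+j)\Gamma(\mu+j)}\qquad\text{and}\qquad \deg Z=\prod_{j=1}^\mu\frac{\Gamma(j)\Gamma(r+2j)}{\Gamma(r+j)\Gamma(2j)}.$$
Uniformly in $k\geq1$, $z\geq\frac12$ and $a\geq0$ we have
$$\Gamma(\tfrac k2)^2\asymp\frac{\Gamma(k)}{2^k\sqrt k},\qquad\Gamma(z+\tfrac12)\asymp\sqrt z\,\Gamma(z),\qquad\prod_{j=1}^\mu(a+j)=e^{O(\mu)}(a+\mu)^\mu.$$
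The last two estimates give $\varrho=e^{O(\mu)}$. They also show that in both cases $v$ is $e^{O(\mu)}$ times the product obtained from $\deg Z$ by halving every argument of $\Gamma$. By the first and third estimates, the square of that product is $e^{O(\mu)}\deg Z$.
\end{proof}

\section{Pairs of points and a preliminary reduction}\label{sec:pairs}

From now on $\mu$ is fixed and $n$ is large. The positive constants $C,\kappa$ may change from line to line, and depend only on $\mu$ and on the parameters indicated. For $X\in Z$, the orthogonal projection of $V$ onto the normal space of $Z$ at $X$ is
$$P_XT=\pi_{\ker X^T}\,T\,\pi_{\ker X}.$$

\subsection{Correlated matrices}
For $B\in V$ and a function $f$ of $Y\in Z$, put
$$\Phi(B;f)=\int f(Y)e^{\langle B,Y\rangle-|B|^2/2}d\nu(Y)=\frac{(2\pi)^{c/2}}v\int_Zf(Y)\varphi(Y-B)\,dY,$$
and $\Phi(B)=\Phi(B;1)$.

\begin{lemma}\label{wegner}
Uniformly in $B$ we have $\Phi(B)\le C$ and, for a suitable constant $C_1$,
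$$\Phi(B;|Y-B|^k)\le C_kn^k,\qquad\Phi\big(B;\mathbf 1\{\|Y-B\|_{\op}>C_1\sqrt n\}\big)\le Ce^{-n}.$$
\end{lemma}

\begin{proof}
The bound $\Phi\le C$ is proved in Proposition \ref{minimal} and Corollary \ref{local}, whose proofs use no result of this section. It implies
$$\Phi(B;e^{\langle T,Y-B\rangle})=e^{|T|^2/2}\Phi(B+T)\le Ce^{|T|^2/2}.$$
So all unit linear functionals of $Y-B$ have uniform Gaussian tails. Applying this to the coordinates gives the moment bound. Applying it to $x^T(Y-B)y$, for $x,y$ in a $\frac14$-net of $S^{n-1}$, gives the last bound.
\end{proof}

For $0\le\omega<1$ and $\sigma=\sqrt{1-\omega^2}$, let $M_\omega(X,Y)=\sigma^{-N}\varphi(\frac{Y-\omega X}\sigma)/\varphi(Y)$ be the Mehler kernel. Define a symmetric measure on $Z\times Z$, and its overlap moments, by
$$dm_\omega=M_\omega\,d\nu\,d\nu,\qquad F_a(\omega)=\int\|P_XP_Y\|_{\op}^a\,dm_\omega,\qquad F=F_0 .$$
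Since $Z$ is a cone,
\begin{equation}\label{disint}
\int M_\omega(X,Y)f(Y)\,d\nu(Y)=\sigma^{-c}\,\Phi\big(\omega X/\sigma;f(\sigma\,\cdot)\big).
\end{equation}

We use the Wiener chaos decomposition \cite{Jan}, and write $\|\cdot\|$ for Gaussian $L^2$ norms. For bounded $f$, the $k$-th component $(f\nu)_k$ is the element of the $k$-th chaos that represents the functional $H\mapsto\int Hf\,d\nu$. By \eqref{disint} and Lemma \ref{wegner}, the function
$$O_t(f\nu)=\int M_t(\cdot,Y)f(Y)\,d\nu(Y),\qquad 0\le t<1,$$
is bounded. Its components are $t^k(f\nu)_k$. Parseval's identity and the semigroup property give
\begin{equation}\label{parseval}
\sum_{k\geq0}\omega^k\|(f\nu)_k\|^2=\|O_{\sqrt\omega}(f\nu)\|^2=\int f(X)f(Y)\,dm_\omega .
\end{equation}
In particular $F(\omega)=1+\sum_{k\geq1}\omega^k\|\nu_k\|^2$. We set $F_0^*=F-1$, and $F_a^*=F_a$ for $a\geq1$.

\subsection{The Kac--Rice formula}
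Let $h$ be a function of a $c\times c$ matrix $z$, invariant under left multiplication by $O(c)$. For $X\in Z$ and $G\in V^c$ we write $h(X,G)=h(P_XG_1,\dots,P_XG_c)$, using any orthonormal basis of the normal space. The two examples we need are
$$J(z)=\frac{|\det z|}{\EE|\det z|}\qquad\text{and}\qquad W(z)=(1+|z|^2)^c,$$
where the expectation is over a standard Gaussian matrix. For $0<\theta\le\pi/2$ put $\rho=\cos\theta$, $s=\sin\theta$, $A=(A_0,\dots,A_c)$ and
\begin{align*}
X&=A_0,& G&=(A_1,A_2,\dots,A_c),\\
Y&=\rho A_0+sA_1,& G'&=(\rho A_1-sA_0,A_2,\dots,A_c).
\end{align*}
Define
$$\cB_\theta(h,h')=\int\EE\big[h(X,G)\,h'(Y,G')\mid X,Y\big]\,dm_\rho(X,Y).$$

Let $\varpi$ be the probability measure on $(0,\pi/2]$ proportional to $\sin^{c-1}\theta\,d\theta$. It is the law of the distance between two independent uniform points of $\RP^c$. We apply the Kac--Rice formula for preimages of submanifolds (see \cite{St}) to $Z$ and to $Z\times Z$. The intersections are almost surely transverse, and $|\RP^c|\,\EE|\det z|=(2\pi)^{c/2}$. For every $O(c+1)$-invariant polynomial $H$ on $V^{c+1}$ we obtain
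\begin{equation}\label{KR}
\EE[\cR H]=v\int\EE_G[JH]\,d\nu,\qquad\EE[\cR(\cR-1)]=v^2\int\cB_\theta(J,J)\,d\varpi(\theta).
\end{equation}

The map $(X,G)\mapsto(Y,G')$ is a rotation, so by itself it does not smooth anything. The next lemma obtains smoothing in the variable $X$ at the price of an amplification in the variable $G$.

\begin{lemma}\label{contract}
Let $h,h'$ be $O(c)$-invariant polynomials in the chaoses of orders $a$ and $b$. Let $0<q<1$ and $\omega=\frac{\rho+q}{1+\rho q}$. Then
$$|\cB_\theta(h,h')-\EE h\,\EE h'|\le q^{-(a+b)/2}\,\|h\|\,\|h'\|\,\big(F^*_a(\omega)F^*_b(\omega)\big)^{1/2}.$$
\end{lemma}

\begin{proof}
A real matrix $S$ of size $c+1$ acts on the $k$-th chaos of $V^{c+1}$ by $\widehat S=(S\otimes \mathrm{Id}_V)^{\otimes k}$. This action is multiplicative, and is a contraction if $S$ is. For $g,g'\in L^2$ we have $\EE[g(X,G)g'(Y,G')]=\langle g,\widehat Rg'\rangle$, where $R$ is a rotation of angle $\theta$ in the first two coordinates. Write $R=\Lambda S\Lambda$ with $\Lambda=\mathrm{diag}(\omega^{1/2},q^{-1/2},\dots,q^{-1/2})$. Up to transposition,
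$$S=\begin{pmatrix}\rho/\omega&-s\sqrt{q/\omega}\\ s\sqrt{q/\omega}&\rho q\end{pmatrix}\oplus q\,\mathrm{Id}_{c-1}.$$
The singular values of the first block have product $q/\omega$ and difference $\rho/\omega-\rho q=1-q/\omega\geq0$. They are therefore $1$ and $q/\omega$, and $S$ is a contraction. Hence
$$|\langle g,\widehat Rg'\rangle|\le\|\widehat\Lambda g\|\,\|\widehat\Lambda g'\|.$$

For $t<1$ take $g=O_t(h\nu)-\EE h$, where $O_t$ acts on the first variable only, and define $g'$ in the same way. Then $\widehat\Lambda g=q^{-a/2}(O_{t\sqrt\omega}(h\nu)-\EE h)$. Since $h$ lies in the $a$-th chaos,
\begin{equation}\label{overlap}
|\EE_G[h(X,G)h(Y,G)]|\le\|P_XP_Y\|_{\op}^a\|h\|^2 .
\end{equation}
With \eqref{parseval} this gives $\|\widehat\Lambda g\|^2\le q^{-a}\|h\|^2F_a^*(\omega)$, and similarly for $g'$.

It remains to let $t\to1$, with $n$ and $\theta$ fixed. The number $\langle g,\widehat Rg'\rangle+\EE h\,\EE h'$ is given by the integral defining $\cB_\theta(h,h')$, with two changes. The matrices $X,Y$ are replaced by $t$-correlated copies, with independent noises, and $m_\rho$ is replaced by $m_{t^2\rho}$. The conditional expectation is continuous in $t$ and bounded by a fixed polynomial in $|X|,|Y|$. Since $\rho<1$, the density of $m_{t^2\rho}$ has Gaussian decay uniformly in $t$. Dominated convergence concludes the proof.
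\end{proof}

For $b\geq2$ let $\omega_b=\omega_b(\theta)$ be the value of $\omega$ for $q=1-1/b$. Then
$$\omega_b\geq\frac12,\qquad 1-\omega_b=\frac{(1-\rho)(1-q)}{1+\rho q}\asymp\frac{\theta^2}b .$$
Let $J=\sum_aJ_a$ be the chaos expansion of $J$. Only even $a$ occur, and $J_0=1$.

\begin{prop}\label{twopoint}
We have $\cB_\theta(J,J)\le CF(\omega_2)$. For $0<\e\le1$ we also have
$$|\cB_\theta(J,J)-1|\le F(\rho)-1+C\sqrt\e\,F(\omega_2)+C\sum_{a,b}(1-\e)^b\big(F_a^*(\omega_b)F_b(\omega_b)\big)^{1/2},$$
where the sum is over even $a,b$ with $0\le a\le b$ and $b\geq2$.
\end{prop}

\begin{proof}
Apply Lemma \ref{contract} with $q=\frac12$ to the finitely many components of $W$. This gives $\cB_\theta(W,W)\le CF(\omega_2)$, and the first claim follows from $J\le CW$.

Let $J^\e=\sum_a(1-\e)^aJ_a$. Mehler's formula and the inequality $|J(z)-J(z')|\le C|z-z'|(|z|+|z'|)^{c-1}$ give $|J-J^\e|\le C\sqrt\e\,W$. Therefore
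$$|\cB_\theta(J,J)-\cB_\theta(J^\e,J^\e)|\le C\sqrt\e\,F(\omega_2).$$
We may expand $\cB_\theta(J^\e,J^\e)$ term by term. Indeed, Cauchy--Schwarz and the diagonal value of the Mehler kernel give $\sum_a(1-\e)^a|J_a(z)|\le C_\e e^{\delta|z|^2}$ for some $\delta<\frac14$. On the other hand $|z|\le|A|$, and $\cB_\theta$ integrates against $e^{-|A|^2/2}$ times a homogeneous measure.

The term $a=b=0$ equals $F(\rho)$. To any other term, say with $a\le b$, apply Lemma \ref{contract} with $q=1-1/b$. Then $q^{-(a+b)/2}\le4$ and $\|J_a\|,\|J_b\|\le\|J\|$.
\end{proof}

\subsection{Nearby points}
We need two standard facts. The least singular value of an $n\times r$ Gaussian matrix is at most $t$ with probability at most $C\sqrt n\,t$ \cite{Ed}. For a GOE matrix of size at most $n$ (see for instance \cite{APSSS}),
\begin{equation}\label{dos}
\EE\,\#\{\text{eigenvalues in }[-t,t]\}\le C\sqrt n\,t.
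\end{equation}

\begin{prop}\label{reduction}
There is a constant $C_2>1$ such that, for $n^{-1/2}\le\theta_0\le\pi/2$,
$$\frac{\Var\cR}{v^2}\le\frac2v+C\int_{n^{-C_2}}^{\theta_0}F(\omega_2)\,\theta^{c-1}d\theta+\int_{\theta_0}^{\pi/2}|\cB_\theta(J,J)-1|\,d\varpi .$$
\end{prop}

\begin{proof}
By \eqref{KR}, $\Var\cR/v^2=1/v+\int(\cB_\theta(J,J)-1)d\varpi$. In view of Proposition \ref{twopoint}, it is enough to prove
\begin{equation}\label{crude}
\cB_\theta(J,J)\le n^C\theta^{1/4-c},
\end{equation}
since then the angles below $n^{-C_2}$ contribute at most $1/v$ for $C_2$ large.

Let $Y^+$ be the pseudoinverse of $Y$. Apply $P_X$ to the identity $Y=YY^+Y$, where $Y=\rho X+sG_1$. We get $P_XG_1=sP_X(G_1Y^+G_1)$. Together with $|P_XG_1|\le|G_1|$ this gives $|P_XG_1|\le(s\|Y^+\|_{\op})^{1/4}|G_1|^{5/4}$. By Hadamard's inequality,
$$J(X,G)J(Y,G')\le C(s\|Y^+\|_{\op})^{1/4}(1+|A|)^{2c+1}.$$
Now $|A|^2=|Y|^2+|(X-\rho Y)/s|^2+\sum_{j\geq2}|A_j|^2$. Integrating over $A_2,\dots,A_c$, and then over $X$ by \eqref{disint} and Lemma \ref{wegner}, we find
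$$\cB_\theta(J,J)\le n^Cs^{1/4-c}\int\|Y^+\|_{\op}^{1/4}(1+|Y|)^{2c+1}d\nu(Y).$$
Pass to the Gaussian law of Lemma \ref{param} and use H\"older's inequality with exponents $2,4,4$. The two facts above give $\EE\|Y^+\|_{\op}^{1/2}\le n^C$, and clearly $\EE(1+|Y|)^{8c+4}\le n^C$. Finally $(\EE D^{4\mu})^{1/4}/\EE D^\mu\le n^C$ by \eqref{chi}: the factor with index $j$ contributes $1+O(1/j)$ to this ratio, and $\eta$ contributes $O(1)$. This proves \eqref{crude}.
\end{proof}

\section{Random matrix estimates}\label{sec:RMT}

It remains to estimate the functions $F_a$. The two cases need different arguments.

\subsection{Square matrices}
Here $Z$ is known to be minimal \cite{BCH,Ko}. The next statement is the Gaussian monotonicity formula \cite{Hu} for this minimal cone.

\begin{prop}\label{minimal}
We have $\nabla\Phi(B)=-\Phi(B;P_Y)B$. In particular $\Phi$ is nonincreasing along rays from the origin, and $\Phi\le1$.
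\end{prop}

\begin{proof}
Right multiplication by $\mathrm{Id}-2\pi_{\ker Y}$ is an isometry of $V$ that preserves $Z$, fixes $Y$, and acts as $-1$ on the normal space. Hence the mean curvature vector of $Z$ vanishes.

We have $\nabla\Phi(B)=\Phi(B;Y-B)$. The normal part of $Y-B$ is $-P_YB$. Its tangential part, multiplied by $\varphi(Y-B)$, is minus the tangential gradient of $\varphi(Y-B)$. This integrates to zero by the first variation formula.

To justify the last step near $\overline Z\setminus Z$, use a cutoff with gradient $O(1/\e)$ that vanishes when the $r$-th singular value is below $\e$ and equals $1$ when it is above $2\e$. By Lemma \ref{param}, the joint density of the nonzero singular values under $\nu$ contains the factor $D^{2\mu}$. So the transition region has $\nu$-measure $O(\e^{2\mu+1})$. By Cauchy--Schwarz the error is $O(\e^{\mu-1/2})$ for fixed $n$ and $B$, and it tends to zero.
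\end{proof}

We identify an element of the $k$-th chaos with its homogeneous part of degree $k$. The norm then becomes $\|p\|^2=p(\partial)p$, and multiplication by a coordinate is adjoint to the corresponding derivative. Under this identification $\nu_k$ and $(P\nu)_k$ are the homogeneous Taylor components $f_k$ of $\Phi(B)$ and $w_k$ of $\Phi(B;P_Y)$. They vanish for odd $k$. Proposition \ref{minimal} reads
\begin{equation}\label{fw}
\nabla f_k(B)=-w_{k-2}(B)B\qquad(k\geq2).
\end{equation}
It follows that
$$k\|f_k\|^2=-\langle w_{k-2},\nabla^2f_k\rangle\le\sqrt{k(k-1)}\,\|w_{k-2}\|\,\|f_k\|,$$
so $\|f_k\|\le\|w_{k-2}\|$. Put $\widetilde F(\omega)=\sum_k\omega^k\|w_k\|^2$. By \eqref{parseval} this equals $\int\tr(P_XP_Y)\,dm_\omega$. We conclude that
\begin{equation}\label{FF}
F-1\le\widetilde F\qquad\text{and}\qquad F_2\le\widetilde F\le cF_2 .
\end{equation}
Everything is thus controlled by the overlap of the two normal spaces.

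\begin{prop}\label{angles}
For integers $a\geq p\geq1$, for $n\geq n_0(p)$ and for $0\le\omega<1$,
$$F_a(\omega)\le C_p\,F(\omega)\,\big(an(1-\omega)\big)^{-p}.$$
If $n(1-\omega)\geq1$, then $F_2(\omega)\geq\kappa\,(n(1-\omega))^{-2}$.
\end{prop}

\begin{proof}
Let $\phi_1,\dots,\phi_\mu$ be the principal angles between $K=\ker X$ and $K'=\ker Y$, and let $z_i=\cot\phi_i$. We determine their law under the probability measure $m_\omega/F(\omega)$ up to bounded factors.

Let $X,Y$ be standard Gaussian matrices with correlation $\omega$. By Lemma \ref{param}, the law of $(K,K')$ is proportional to the uniform measure multiplied by two weights. The first is the density of $(X|_K,Y|_{K'})$ at zero. The second is the conditional mean of $D(X)^\mu D(Y)^\mu$ given $XK=YK'=0$.

Under the uniform measure the angles have density proportional to $|\Delta(\cos^2\phi)|\prod_i\sin^{n-2\mu}\phi_i$, where $\Delta$ is the Vandermonde product \cite{Jam}. In the variables $z$ this is $|\Delta(z^2)|\prod_i(1+z_i^2)^{-n/2}$. The first weight is proportional to $\prod_i(1-\omega^2\cos^2\phi_i)^{-n/2}$, and
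$$1-\omega^2\cos^2\phi_i=\frac{1+\sigma^2z_i^2}{1+z_i^2}.$$

For the second weight, split $K+K'$ into the $\mu$ mutually orthogonal principal planes, and let $Q=(K+K')^\perp$. Let $a_i$ be a unit vector of the $i$-th plane orthogonal to $K$. Under the conditioning, the vectors $Xa_i$ are independent, with i.i.d.\ centered Gaussian entries of variance
$$\tau_i^2=1-\frac{\omega^2\sin^2\phi_i}{1-\omega^2\cos^2\phi_i}=\frac{\sigma^2(1+z_i^2)}{1+\sigma^2z_i^2}.$$
The pair $(X|_Q,Y|_Q)$ is independent of the restrictions to $K+K'$, and its law does not depend on $z$. Projecting the $Xa_i$ onto the $2\mu$-dimensional space $(XQ)^\perp$, and arguing in the same way for $Y$, we get
$$D(X)=D(X|_Q)\,\xi\prod_i\tau_i,\qquad D(Y)=D(Y|_Q)\,\xi'\prod_i\tau_i .$$
Given $(X|_Q,Y|_Q)$, each of $\xi,\xi'$ has the law of $\chi_{\mu+1}\cdots\chi_{2\mu}$. For any coupling of two such variables, $\EE(\xi\xi')^\mu\asymp1$. The upper bound is Cauchy--Schwarz. The lower bound holds because both variables exceed their first quartile with probability at least $\frac12$. So, up to a factor independent of $z$, the second weight is comparable to $\prod_i\tau_i^{2\mu}$.

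The law of $z$ is therefore comparable to the probability measure proportional to
$$|\Delta(z^2)|\prod_i(1+z_i^2)^\mu(1+\sigma^2z_i^2)^{-n/2-\mu}\,dz .$$
Put $y=\sigma\sqrt n\,z$. The ratio $(1+z_i^2)/(1+(n\sigma^2)^{-1})$ is a convex combination of $1$ and $y_i^2$. Hence for $n\geq n_0$ a constant multiple of the above density, in the variables $y$, lies between
$$|\Delta(y^2)|\prod_i\min(1,y_i^2)^\mu e^{-y_i^2}\quad\text{and}\quad|\Delta(y^2)|\prod_i(1+y_i^2)^\mu(1+y_i^2/n_0)^{-n_0/2}.$$
For $n_0$ large, it follows that $y$ has bounded density and bounded moments of order $2p$, uniformly in $n$ and $\omega$.

Now $\|P_XP_Y\|_{\op}=uu'$, where $u=\max_i\cos\phi_i$ and $u'$ is the same quantity for $X^T,Y^T$. By transposition, $u$ and $u'$ have the same law. For $a\geq p$,
$$u^{2a}=\max_i(1+z_i^{-2})^{-a}\le\binom ap^{-1}|z|^{2p}\le\Big(\frac{p|y|^2}{an\sigma^2}\Big)^p.$$
Since $(uu')^a\le(u^{2a}+u'^{2a})/2$, the upper bound follows. If $n\sigma^2\geq1$, the bound on the density shows that each of $u^2,u'^2$ exceeds $\kappa/(n\sigma^2)$ with probability at least $\frac34$. As $F\geq1$, the lower bound follows.
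\end{proof}

\begin{cor}\label{Fsq}
$F(\omega)\le C\big(1+(n(1-\omega))^{-c/2}\big)$ for $0\le\omega<1$.
\end{cor}

\begin{proof}
By \eqref{FF} and Proposition \ref{angles}, there is $C_0$ such that $F-1\le F/2$ whenever $n(1-\omega)\geq C_0$. Since $F$ is finite, $F\le2$ in this range. For larger $\omega$, use that $\sigma^cF(\omega)=\int\Phi(\omega X/\sigma)\,d\nu(X)$ is nonincreasing in $\omega$, by Proposition \ref{minimal}.
\end{proof}

\subsection{Symmetric matrices}
For $\mu=1$ the bound $\Phi\le C$ is the Wegner estimate of \cite{APSSS}, which is also proved by averaging over a random direction. We combine that idea with Kane's method \cite{Ka} of bounding a Gaussian surface area by counting intersections.

Let $E\subset\RR^n$ be a subspace of dimension $\mu$ or $\mu+1$, and let $Q_EY\in\Sym(E^\perp)$ be the compression of $Y$ to $E^\perp$. For $Y\in Z$ with kernel $K$, let $t_1\geq\dots\geq t_\mu$ be the eigenvalues of $\pi_K\pi_E|_K$. Put
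\begin{equation}\label{jE}
j_E(Y)=\prod_{i\le l}\big(1-(1-t_i)(1-t_l)\big)^{1/2}\ \geq\ t_1^{1/2}\,t_\mu^{(c-1)/2}.
\end{equation}

\begin{lemma}\label{average}
For all $B\in V$ and all measurable $g\geq0$,
$$\Phi\big(B;j_E\cdot g\circ Q_E\big)\le\frac Cv\int g\big(Q_E(B+T)\big)\,d\gamma(T).$$
\end{lemma}

\begin{proof}
The square of the normal Jacobian of $Q_E|_Z$ at $Y$ is
$$\det(\mathrm{Id}-Q_EP_YQ_E)=\det(\mathrm{Id}-P_YQ_EP_Y)=j_E(Y)^2 .$$
By the coarea formula, it suffices to bound the integral of a standard Gaussian density on $\ker Q_E$, with arbitrary center $B'$, over almost every fibre. In block notation, the fibre over an invertible $Y_0$ is
$$S=\{(a,b):a-b^TY_0^{-1}b\text{ has corank }\mu\}.$$
This is a submanifold of $\ker Q_E$ of codimension $c$. By the Kac--Rice formula, $2(2\pi)^{c/2}$ times the integral in question is the expected number of $x\in S^c$ with $B'+\sum_{i=0}^cx_iT_i\in S$, where the $T_i$ are independent standard Gaussians in $\ker Q_E$. Almost surely these $x$ are isolated points of a real algebraic subset of $\RR^{c+1}$. That set is defined by $|x|^2=1$ and by the minors of order $1$ or $2$ of $a-b^TY_0^{-1}b$, hence by equations of degree at most $4$. By Milnor's bound \cite{Mi} it has at most $4\cdot7^c$ components.
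\end{proof}

\begin{cor}\label{local}
Let $L\subset\RR^n$ be a subspace of dimension $\ell\geq\mu$. Let $\Omega_L$ be the set of $Y\in Z$ such that $|\pi_Lk|^2\geq|k|^2/2$ for all $k\in\ker Y$. Let $e$ be a unit vector. Then, for all $B$,
$$\Phi(B;\mathbf 1_{\Omega_L})\le C(\ell/n)^{c/2},\qquad\Phi(B)\le C,\qquad\Phi(B;|\pi_{\ker Y}e|)\le Cn^{-1/2}.$$
\end{cor}

\begin{proof}
Let $E$ be spanned by $\mu$ independent standard Gaussian vectors of $L$. For $Y\in\Omega_L$ we have $t_\mu\geq\kappa/\ell$ with probability at least $\frac12$. Indeed, the cosines between $E$ and $\pi_L\ker Y$ are at least the least singular value of a $\mu\times\mu$ Gaussian matrix divided by the norm of an $\ell\times\mu$ Gaussian matrix. Average Lemma \ref{average}, with $g=1$, over $E$, and use \eqref{jE} and $v\asymp n^{c/2}$. This gives the first bound. The second is the case $L=\RR^n$. For the third take $L=\RR^n$ and replace $E$ by $E+\RR e$. This does not decrease $t_\mu$, and it gives $t_1\geq|\pi_{\ker Y}e|^2$.
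\end{proof}

If $k_1,\dots,k_\mu$ is an orthonormal basis of $\ker X$, then $\|P_XP_Y\|_{\op}\le\sum_i|\pi_{\ker Y}k_i|$. So \eqref{disint} gives
\begin{equation}\label{Fsym}
F(\omega)\le C\sigma^{-c},\qquad F_a(\omega)\le C\sigma^{-c}n^{-1/2}\quad(a\geq1).
\end{equation}

Now fix $E$ of dimension $\mu$, and let $\nu^E$ be the probability measure proportional to $j_E\,\nu$. Under $\nu$ the kernel is uniform and independent of the spectrum. Hence $\nu^E$ and $\nu$ agree on conjugation invariant functions, and $\int j_E\,d\nu\geq\kappa n^{-c/2}$. Lemma \ref{average} and \eqref{disint} give
\begin{equation}\label{dominate}
\int g\circ Q_E\,d\nu^E\le C\int g\circ Q_E\,d\gamma\quad(g\geq0),\qquad O_{1/2}\nu^E\le C .
\end{equation}

\begin{prop}\label{short}
$F(\omega)\le C\sigma^{-c}(\sigma+1/n)^{1/2}$ for $\frac12\le\omega<1$.
\end{prop}

\begin{proof}
For $X\in Z$ let $B=\omega X/\sigma$. Let $L$ be the span of the eigenvectors of $X$ whose eigenvalues have modulus at most $4C_1\sigma\sqrt n$, and let $\ell(X)=\dim L\geq\mu$. If $\|Y-B\|_{\op}\le C_1\sqrt n$ and $k\in\ker Y$, then $|Xk|\le2C_1\sigma\sqrt n\,|k|$. Hence $Y\in\Omega_L$. By Lemma \ref{wegner} and Corollary \ref{local},
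$$\Phi(B)\le C(\ell(X)/n)^{1/2}+Ce^{-n}.$$
By interlacing, $Q_EX$ has at least $\ell(X)-\mu$ eigenvalues in the same interval. So \eqref{dominate} and \eqref{dos} give $\int\ell\,d\nu\le C(1+n\sigma)$. Conclude with \eqref{disint} and Jensen's inequality.
\end{proof}

The next statement replaces \eqref{FF}. Its proof uses the loop equations of \cite{Jo}. Only vector fields that vanish at the origin are available, but a logarithmic divergence of Mermin--Wagner type makes up for this.

\begin{prop}\label{noise}
For every fixed $0\le\omega<1$ we have $F(\omega)\to1$ as $n\to\infty$.
\end{prop}

\begin{proof}
By \eqref{Fsym}, $\|\nu_k\|^2\le C_tt^{-k}$ for every $0<t<1$. So it suffices to show that $\|\nu_k\|\to0$ for each $k\geq1$.

\emph{Step 1: an a priori bound.} We claim that every conjugation invariant polynomial $H$ of degree at most $k$ satisfies
\begin{equation}\label{apriori}
\Big|\int H\,d\nu\Big|\le(C+C_kn^{-1/2})\|H\|,
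\end{equation}
with $C$ independent of $k$. We may replace $\nu$ by $\nu^E$. Let $H'$ be the conditional expectation of $H$ given $Q_EX$, under $\gamma$. The first part of \eqref{dominate} gives $|\int H'd\nu^E|\le C\|H\|$. The second gives $|\int(H-H')d\nu^E|\le C2^k\|H-H'\|$. By the Gaussian Poincar\'e inequality and the invariance of $H$,
$$\|H-H'\|^2\le2\,\EE|\nabla H\cdot\pi_E|^2=\frac{2\mu}n\,\EE|\nabla H|^2\le\frac{2\mu k}n\|H\|^2 .$$
This proves \eqref{apriori}.

\emph{Step 2: loop equations.} Let $x_1,\dots,x_n$ be the eigenvalues of $X/\sqrt{2n}$. For a polynomial $\psi$, with divided difference $\psi[\cdot,\cdot]$, put
$$\partial_\psi=\frac1{2n}\sum_i\psi(x_i)\frac\partial{\partial x_i},\qquad\delta_\psi=\sum_ix_i\psi(x_i)-\frac1{2n}\sum_{i\le l}\psi[x_i,x_l].$$
Integration by parts against the GOE eigenvalue density gives $\int\delta_\psi\,d\gamma=0$. Under $\nu$, the nonzero eigenvalues have density proportional to $e^{-n|x|^2}|\Delta(x)|\prod_i|x_i|^\mu$ on $\RR^r$. If $\psi(0)=0$, integration by parts therefore gives, for invariant polynomials $H$,
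\begin{equation}\label{loop}
\int(H\delta_\psi-\partial_\psi H)\,d\nu=-\frac{c\,\psi'(0)}{2n}\int H\,d\nu .
\end{equation}
The right side accounts for the $c$ pairs $i\le l$ of zero eigenvalues.

Let $T_j,U_j$ be the Chebyshev polynomials, with $U_{-1}=0$. Let $S_j$ be the statistic $\sum_iT_j(x_i)$, centered under $\gamma$. Under $\gamma$, the $S_j$ converge with all joint moments to independent centered Gaussians $\zeta_j$ of variance $j/2$. Also, for a polynomial $\psi$, the mean of $\sum_i\psi(x_i)$ is $n\int\psi\,d\mathrm{sc}+O(1)$, where $\mathrm{sc}$ is the semicircle law on $[-1,1]$ (see \cite{Jo} and \cite[\S2.1]{AGZ}). The $U_j$ are orthonormal for $\mathrm{sc}$, and
$$\int U_{j-1}[x,y]\,d\mathrm{sc}(y)=2U_{j-2}(x),\qquad xU_{j-1}-U_{j-2}=T_j,\qquad T_l'=lU_{l-1}.$$
Expanding the empirical measure around $\mathrm{sc}$ we obtain
\begin{equation}\label{cheb}
\delta_{U_{j-1}}=S_j+O(1/n),\qquad\partial_{U_{j-1}}S_l=\tfrac j2\mathbf 1_{j=l}+O(1/n).
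\end{equation}
The errors are invariant polynomials of bounded degree, and are $O(1/n)$ in every $L^p(\gamma)$ with $p<\infty$.

\emph{Step 3: the limit.} By \eqref{apriori}, every subsequence has a further subsequence along which
$$\mathcal L(p)=\lim\int p(S_1,S_2,\dots)\,d\nu$$
exists for all polynomials $p$. Moreover $|\mathcal L(p)|\le C\|p(\zeta)\|$, with $C$ independent of $p$. Put $d_jp=\zeta_jp-\frac j2\,\partial p/\partial\zeta_j$. By \eqref{apriori}, \eqref{loop} and \eqref{cheb}, finitely supported sequences $(e_l)$ satisfy
$$\sum_le_l\,\mathcal L(d_lp)=0\qquad\text{whenever}\qquad\sum_le_lU_{l-1}(0)=0 .$$

Fix $p$ and $j$. Let $I$ be a finite set of odd integers, all larger than $j$ and than the indices of the variables in $p$. Put $h=\sum_{l\in I}1/l$ and $\zeta_I=h^{-1}\sum_{l\in I}U_{l-1}(0)\zeta_l/l$. Since $U_{l-1}(0)=\pm1$ for odd $l$, the relation above gives
$$|\mathcal L(d_jp)|=|U_{j-1}(0)\,\mathcal L(\zeta_I\,p)|\le C\|p(\zeta)\|\,(2h)^{-1/2}.$$
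We can make $h$ arbitrarily large, so $\mathcal L(d_jp)=0$ for all $j$ and $p$. Together with $\mathcal L(1)=1$, this gives $\mathcal L(p)=\EE p(\zeta)$ by induction on the degree. Hence the joint moments of the $S_j$ have the same limits under $\nu$ and under $\gamma$.

Finally, $\nu_k$ is an invariant polynomial of degree at most $k$, so it is a polynomial of degree at most $k$ in $S_1,\dots,S_k$. Its coefficients are bounded in $n$, because $\|\nu_k\|$ is bounded and the Gram matrix of the monomials has a positive definite limit. Therefore $\|\nu_k\|^2=\int\nu_k\,d\nu-\int\nu_k\,d\gamma\to0$.
\end{proof}

\section{Asymptotic analysis of the variance}\label{sec:asy}

\begin{thm}\label{symfinal}
In the symmetric case, for fixed $\mu$, $\Var\cR=o(v^2)$.
\end{thm}

\begin{proof}
Fix $\theta>0$. Proposition \ref{twopoint} and \eqref{Fsym} give
$$|\cB_\theta(J,J)-1|\le F(\cos\theta)-1+C_\theta\sqrt\e+C_{\theta,\e}\,n^{-1/4}.$$
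Let $n\to\infty$, using Proposition \ref{noise}, and then let $\e\to0$. We get $\cB_\theta(J,J)\to1$. For fixed $\theta_0>0$, the functions $\cB_\theta(J,J)$ are uniformly bounded on $[\theta_0,\pi/2]$. So the last integral in Proposition \ref{reduction} tends to zero. By Proposition \ref{short}, the other integral is at most $C(\sqrt{\theta_0}+n^{-1/2}\log n)$. Now let $\theta_0\to0$.
\end{proof}

\begin{thm}\label{upper}
In the square case, for fixed $\mu$,
$$\frac{\Var\cR}{v^2}\le Cn^{-c/2}\log n+Cn^{-2}\int_{n^{-1/2}}^{\pi/2}\theta^{c-5}d\theta .$$
\end{thm}

\begin{proof}
We use Proposition \ref{reduction} with $\theta_0=n^{-1/2}$. By Corollary \ref{Fsq}, the first integral there is $O(n^{-c/2}\log n)$. It remains to show that
\begin{equation}\label{decay}
|\cB_\theta(J,J)-1|\le C\lambda^{-2}\qquad\text{when }\lambda=n\theta^2\geq1 .
\end{equation}
We have $n(1-\omega_b)\asymp\lambda/b$, so $F(\omega_b)\le Cb^{c/2}$ by Corollary \ref{Fsq}. Fix $p=4c+20$. By \eqref{FF} and Proposition \ref{angles}:
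\begin{itemize}
\item $F(\rho)-1\le C\lambda^{-2}$;
\item if $2\le b<p$, then $F_a^*(\omega_b)\le cF_2(\omega_b)\le C\lambda^{-2}$ for all even $a$;
\item if $b\geq p$, then $F_a^*(\omega_b)F_b(\omega_b)\le Cb^c\lambda^{-p}$ for all $a$.
\end{itemize}
Proposition \ref{twopoint} now gives
$$|\cB_\theta(J,J)-1|\le C\big(\lambda^{-2}+\sqrt\e+\e^{-2-c/2}\lambda^{-p/2}\big).$$
The choice $\e=\lambda^{-4}$ yields \eqref{decay}.
\end{proof}

\begin{thm}\label{lower}
In the square case, for fixed $\mu$, there is $\theta_1>0$ such that for large $n$
$$\frac{\Var\cR}{v^2}\geq\kappa\,n^{-2}\int_{n^{-1/8}}^{\theta_1}\theta^{c-5}d\theta-Cn^{-3}.$$
\end{thm}

\begin{proof}
Let $\Pi$ be the orthogonal projection given by averaging over $O(c+1)$. By \eqref{KR}, the $k$-th chaos component of the invariant function $\cR/v$ is $\Pi\sum_{a\le k}(J_a\nu)_k$. Here the components are taken in all the variables $(X,G)$.

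The function $J$ is invariant under signed permutations of the rows and of the columns of $z$. By homogeneity, $\EE[J|z|^2]=c^2+c$. Hence $J_2=(|z|^2-c^2)/(2c)$. Let $k\geq4$ be even, and write $f=f_k$ and $w=w_{k-2}$. The terms $a=0$ and $a=2$ correspond to the homogeneous polynomial
$$\Psi_k(B_0,\dots,B_c)=f(B_0)+\frac1{2c}\sum_{j=1}^c\langle w(B_0)B_j,B_j\rangle .$$
We claim that
\begin{equation}\label{project}
\|\Pi\Psi_k\|^2\geq\kappa\,\|w_{k-2}\|^2\int\cos^k\theta\,d\varpi,
\end{equation}
with $\kappa$ independent of $k$.

Put $w'=w+\nabla^2f/(k-1)$ and $f'=\langle w'(B_0)B_1,B_1\rangle$. The polynomial $\Pi f(B_0\cos t+B_j\sin t)$ does not depend on $t$. Differentiating twice at $t=0$ gives $\Pi\langle\nabla^2f(B_0)B_j,B_j\rangle=k\,\Pi f$. Therefore
$$\Pi\Psi_k=\frac{k-2}{2(k-1)}\,\Pi f+\frac12\,\Pi f' .$$
By \eqref{fw} we have $w'(B)B=0$, so $f'$ is unchanged by $B_1\mapsto B_1+tB_0$. Thus $f$ and $f'$ are highest weight vectors for $GL(c+1)$, or zero, with weights $(k,0,\dots)$ and $(k-2,2,0,\dots)$. Let $\Delta_1,\Delta_2$ be the first two leading principal minors of $g\in GL(c+1)$. The Gauss decomposition of $g$ gives
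$$\langle f,\widehat gf\rangle=\Delta_1^k\|f\|^2,\qquad\langle f',\widehat gf'\rangle=\Delta_1^{k-4}\Delta_2^2\|f'\|^2,\qquad\langle f,\widehat gf'\rangle=0 .$$
Take $g$ uniform in $O(c+1)$, with first column $x$. Then $\Delta_1=x_0$ and $\EE[\Delta_2^2\mid x]=(x_0^2+x_1^2)/c\geq x_0^4/c$. Averaging over $g$, we find
$$\|\Pi\Psi_k\|^2\geq\kappa\,(\|f\|^2+\|f'\|^2)\,\EE x_0^k .$$
Since $\|f'\|^2=2\|w'\|^2$ and $\|w\|\le\|w'\|+2\|f\|$, this proves \eqref{project}.

Now set $t=1-n^{-1/4}$. By \eqref{parseval}, \eqref{overlap}, Proposition \ref{angles} and Corollary \ref{Fsq}, the remaining terms satisfy
$$\sum_kt^k\Big\|\sum_{a\geq4}(J_a\nu)_k\Big\|^2\le\|J\|^2F_4(t)\le Cn^{-3}.$$
Using $\|x+y\|^2\geq\frac12\|x\|^2-\|y\|^2$ and \eqref{project}, we get
\begin{align*}
\frac{\Var\cR}{v^2}&\geq\frac12\sum_{k\geq4\ \mathrm{even}}t^k\|\Pi\Psi_k\|^2-Cn^{-3}\\
&\geq\kappa\int(t\cos\theta)^2\big(\widetilde F(t\cos\theta)-\widetilde F(0)\big)\,d\varpi-Cn^{-3}.
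\end{align*}
The integrand is nonnegative. For $\theta\geq n^{-1/8}$ we have $n^{-1/4}\le1-t\cos\theta\le2\theta^2$. Hence \eqref{FF} and Proposition \ref{angles} give $\widetilde F(t\cos\theta)\geq\kappa n^{-2}\theta^{-4}$, while $\widetilde F(0)\le Cn^{-2}$. It remains to restrict the integral to $[n^{-1/8},\theta_1]$, with $\theta_1$ a sufficiently small constant.
\end{proof}

Theorem B follows from Theorem A together with Theorems \ref{symfinal} and \ref{upper}. For Theorem C, the bounds of Theorems \ref{upper} and \ref{lower} both have order $n^{-2}\log n$ when $c=4$, and both have order $n^{-2}$ when $c\geq9$. Multiplying by $v^2\asymp n^{c}$ completes the proof.

\end{document}
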